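# A Short Convergence Proof for the Mixed Spectral CD-DY Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given for the global convergence theorem of Liu, Du, and Wang (2012). The theorem states that, under the standard Wolfe line search, the mixed spectral CD-DY method either stops or satisfies $\liminf\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. The proof rests on one geometric lemma. It does not separate the CD and DY cases, and it does not use the Zoutendijk condition. Combined with polynomial approximation, it also removes the Lipschitz assumption: it is enough that the objective function is continuously differentiable on $R^n$ and has a bounded initial level set.

## 1. Introduction

This paper aims to simplify the convergence proof of the mixed spectral CD-DY conjugate gradient method [1, Theorem 3.1], without adding a hypothesis or weakening the conclusion.

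The method is designed for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

in which $f:R^n\to R$ has a continuous gradient $g$. Its iterates are

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

Write $g_k=g(x_k)$, let $\|\cdot\|$ be the Euclidean norm, and fix $0<\delta<\sigma<1$. The step-size $\alpha_k>0$ may be any number satisfying the standard Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

In particular, strong Wolfe steps are allowed.

The CD method of Fletcher [2] and the DY method of Dai and Yuan [3] take $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$, with the respective parameters

$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{(g_k-g_{k-1})^Td_{k-1}}. \tag{1.5}$$

Liu et al. [1] mixed these parameters and introduced a spectral factor $\theta_k$. Their directions are

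$$d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.6}$$

where

$$\beta_k=\beta_k^{\rm CD}+\min\{0,\varphi_k\beta_k^{\rm CD}\},\qquad \theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \varphi_k=-\frac{g_k^Td_{k-1}}{(g_k-g_{k-1})^Td_{k-1}}. \tag{1.7}$$

Their convergence proof follows the argument of Dai and Yuan [3], which is the simplest earlier argument known to us for methods of this type. Assuming that the gradients stay away from zero, one squares the recursion for $d_k$, completes a square, and sums to get $\|d_k\|^2/(g_k^Td_k)^2=O(k)$. This contradicts a separate result, the Zoutendijk condition [4]:

$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<+\infty. \tag{1.8}$$

The analysis of the hybrid DY family in [5] also depends on (1.8). Recently, Lucambio Pérez and Prudente [6, Theorem 4.3] treated vector optimization by controlling the directions with a convergent product built from the decreases of the objective. They too finish with an $O(k)$ bound and the Zoutendijk condition. Li et al. [7] dispensed with Lipschitz continuity for a different method, in which $\beta_k$ is truncated to enforce an angle condition.

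The proof below starts from the observation that, after rescaling, each new direction is obtained by shrinking the old one and projecting it onto a half-space. Such a projection does not increase the distance to any point of the half-space. This fact is classical, and it underlies the relaxation method of Agmon [8] and of Motzkin and Schoenberg [9]. It shows here that the rescaled directions are *bounded* if the gradients stay away from zero, and then (1.4) itself gives a contradiction.

The rescaling is implicit in [3], the product estimate is of the kind used in [6], and the closing step is a standard line search argument going back to Wolfe [10]. We have not found the projection argument, or its use in place of (1.8), in earlier analyses of these methods.

Section 2 states the algorithm and proves the lemma. Section 3 proves the convergence theorem and then extends it to continuously differentiable functions with a bounded initial level set. Section 4 compares the old and new proofs.

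## 2. Algorithm and Lemma

The assumption and the algorithm are those of [1].

*Assumption 2.1.* (i) The set $\Omega=\{x\mid f(x)\le f(x_1)\}$ is bounded.

(ii) There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ with

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in N. \tag{2.1}$$

*Algorithm 2.2.*

*Step 1.* Choose $x_1\in R^n$ and $\varepsilon\ge0$, and put $k=1$.

*Step 2.* Stop if $\|g_k\|\le\varepsilon$. Otherwise form $d_k$ by (1.6) and (1.7).

*Step 3.* Choose $\alpha_k>0$ so that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.3) and (1.4).

*Step 4.* Increase $k$ by one and return to Step 2.

As in [1], the convergence statement concerns runs that do not stop, so $g_k\ne0$ for all $k$.

Whenever $g_k^Td_k<0$, rescale the direction and the step-size by

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad a_k=-\alpha_kg_k^Td_k>0.$$

Then $g_k^Tu_k=-1$ and $x_{k+1}-x_k=a_ku_k$, and the Wolfe conditions read

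$$\delta a_k\le f(x_k)-f(x_{k+1}), \tag{2.2}$$

$$\theta_{k+1}=(g_{k+1}-g_k)^Tu_k\ge1-\sigma>0. \tag{2.3}$$

The next lemma says that a closed ball centered in the half-space $\{z\mid g_{k+1}^Tz\le-1\}$ contains $u_{k+1}$ whenever it contains $0$ and $u_k$.

**Lemma 2.3.** *In Algorithm 2.2, $g_k^Td_k<0$ for every $k$. Moreover, if $g_{k+1}^Tz\le-1$, then*

$$\|u_{k+1}-z\|\le\max\{\|z\|,\|u_k-z\|\}. \tag{2.4}$$

*Proof.* We have $g_1^Td_1=-\|g_1\|^2<0$. Suppose that $g_k^Td_k<0$, and write $\theta=\theta_{k+1}$, which is positive by (2.3). From (1.7), $1+\varphi_{k+1}=1/\theta$, so $\beta_{k+1}=\beta_{k+1}^{\rm CD}/m$ with $m=\max\{1,\theta\}\ge1$. Since $\beta_{k+1}^{\rm CD}d_k=\|g_{k+1}\|^2u_k$, the direction $d_{k+1}$ is a positive multiple of

$$v=u_k-m\theta\,\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad\text{and}\qquad g_{k+1}^Tv=\theta-1-m\theta\le-1. \tag{2.5}$$

This proves descent by induction. It also gives $u_{k+1}=\lambda v$ with $0<\lambda\le1$, that is, $u_{k+1}=\lambda u_k-\mu g_{k+1}$ with $\mu>0$.

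If $g_{k+1}^Tz\le-1$, then $g_{k+1}^T(u_{k+1}-z)\ge0$, so adding $\mu g_{k+1}$ to $u_{k+1}-z$ cannot shorten it. Hence

$$\|u_{k+1}-z\|\le\|\lambda u_k-z\|\le\lambda\|u_k-z\|+(1-\lambda)\|z\|,$$

and (2.4) follows. □

## 3. Global Convergence Property

We now prove Theorem 3.1 of [1].

**Theorem 3.1.** *Under Assumption 2.1, every infinite run of Algorithm 2.2 satisfies*

$$\liminf_{k\to+\infty}\|g_k\|=0. \tag{3.1}$$

*Proof.* By (2.2), the iterates lie in the compact set $\Omega$, on which $f$ is bounded below. Summing (2.2) therefore gives $\sum a_k<+\infty$.

If (3.1) fails, there is $\rho>0$ with $\|g_k\|\ge\rho$ for all $k$. With $C=L/\rho^2$, the points $z_k=-g_k/\rho^2$ satisfy

$$g_k^Tz_k\le-1,\qquad \|z_{k+1}-z_k\|\le C\|x_{k+1}-x_k\|=Ca_k\|u_k\|. \tag{3.2}$$

Put $R_k=\max\{\|z_k\|,\|u_k-z_k\|\}$, so that $\|u_k\|\le2R_k$. Lemma 2.3 with $z=z_{k+1}$, the triangle inequality, and (3.2) give

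$$R_{k+1}\le\max\{\|z_{k+1}\|,\|u_k-z_{k+1}\|\}\le R_k+\|z_{k+1}-z_k\|\le(1+2Ca_k)R_k. \tag{3.3}$$

Thus $R_k\le R_1\exp(2C\sum_i a_i)$, and $\{u_k\}$ is bounded. It follows that $x_{k+1}-x_k=a_ku_k\to0$, and so $g_{k+1}-g_k\to0$. Then $(g_{k+1}-g_k)^Tu_k\to0$, which contradicts (2.3). □

This completes the proof of the theorem of [1], and no cited result has been used.

The argument needs only some sequence $\{z_k\}$ satisfying (3.2). We may therefore replace the gradient by a smoother vector field when choosing $z_k$, in the manner of the pseudo-gradients of Palais [11].

**Theorem 3.2.** *If $f$ is continuously differentiable on $R^n$ and $\Omega$ is bounded, then every infinite run of Algorithm 2.2 satisfies* (3.1).

*Proof.* The preceding proof used (2.1) twice: to obtain (3.2), and to pass from $x_{k+1}-x_k\to0$ to $g_{k+1}-g_k\to0$. The second step remains valid because $g$ is uniformly continuous on the compact set $\Omega$.

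For the first, we use the Weierstrass approximation theorem: a continuous real function on a compact subset of $R^n$ is a uniform limit of polynomials [12, Theorem 7.32]. Applying it to each coordinate of $g$, choose a polynomial map $p$ with $\|p-g\|\le\rho/2$ on $\Omega$. Since $\|g_k\|\ge\rho$,

$$g_k^Tp(x_k)\ge\|g_k\|\left(\|g_k\|-\frac{\rho}{2}\right)\ge\frac{\rho^2}{2}.$$

A polynomial map is Lipschitz continuous on bounded sets, so $z_k=-2p(x_k)/\rho^2$ satisfies (3.2) for some constant $C$. □

*Remark 3.3.* In the DY method, $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2u_k/\theta_{k+1}$, which is a positive multiple of the vector $v$ in (2.5) with $m=1$. Only $m\ge1$ was used, so both theorems also hold for the DY method with the line search (1.3) and (1.4).

## 4. Comparison of the Proofs

The algorithm is unchanged, and we refer to [1] for its numerical performance. Table 1 compares the two proofs of Theorem 3.1.

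Table 1: The steps of the two proofs.

| Task | Proof in [1], following [3] | Present proof |
|---|---|---|
| Descent | A lemma with a CD case and a DY case | The single inequality (2.5) |
| Bound on $\beta_k$ | A further lemma with two cases | The same inequality, read as $\lambda\le1$ |
| Size of the directions | Square the recursion, divide, complete a square, and sum | Elementary distance estimates (2.4) and (3.3) |
| Contradiction | The harmonic series and the Zoutendijk condition | The line search condition (2.3) |
| Results quoted without proof | The Zoutendijk condition | None |

The Zoutendijk condition is not hidden in the new argument. Indeed, it can be false under the hypotheses of Theorem 3.2, where the argument still applies.

*Example 4.1.* Let $n=1$. Let $g$ be the continuous odd function that equals $k^{-1/2}$ at $2^{-k}$ for $k\ge1$, is linear between consecutive such points, and equals $1$ on $[1/2,+\infty)$. Then $f(x)=\int_0^xg(t)\,dt$ is even and continuously differentiable, and its level sets are bounded.

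Take $x_k=(-1/2)^k$. Each step is a positive multiple of $-g_k$, as is every descent direction in one dimension. Condition (1.4) holds because the derivative changes sign at each step. Condition (1.3) holds for $\delta\le1/5$, because

$$f(x_k)-f(x_{k+1})\ge\frac{2^{-k-1}}{\sqrt{k+1}}\ge\frac15\cdot\frac{3\cdot2^{-k-1}}{\sqrt k}=\frac{a_k}{5}.$$

For such $\delta$, the sequence $\{x_k\}$ is therefore a run of Algorithm 2.2 with $\varepsilon=0$. However, the series in (1.8) equals $\sum g_k^2=\sum 1/k=+\infty$.
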